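# What Does an Adaptive Runge–Kutta Solver Do at Equilibrium?

Claude

*Autonomous unpublished manuscript*

## Abstract

When an explicit Runge–Kutta solver with error control approaches a steady state, its step size is limited by stability. The standard theory of this regime, due to Hall, supposes that the numerical solution lies along the dominant eigenvector of the Jacobian, and justifies this only near a stable equilibrium of the step-size controller. For the Dormand–Prince pair, the default in much software, that equilibrium is unstable. We prove that Dormand–Prince nevertheless aligns with the dominant eigenvector on every symmetric linear problem, from every initial condition that excites this eigenvector. We then determine the long-time behavior on gradient systems with a manifold of equilibria, a case that existing guarantees for error control exclude. The solver does not stay at the correct equilibrium. It follows gradient *ascent* on the largest Hessian eigenvalue, whereas the Bogacki–Shampine pair follows gradient descent. On a planar gradient system whose solutions all converge, Dormand–Prince blows up in finite time for every small tolerance. The proofs build on the alignment mechanism that Wen, Ma and Li found in Sharpness-Aware Minimization.

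## 1 Introduction

Error control is designed to make an ODE solver accurate on bounded time intervals. In practice it is also trusted near steady states, where it is expected to find the largest stable step and to hold the solution near the right equilibrium. The theory behind these expectations is incomplete.

Consider the gradient system $\dot y=-\nabla L(y)$. An explicit Runge–Kutta pair computes
$$Y_i=y-h\sum_{j<i}\alpha_{ij}\nabla L(Y_j),\qquad \Psi_h(y)=y-h\sum_i b_i\nabla L(Y_i),\tag{1}$$
and a second approximation $\hat\Psi_h(y)$ with other weights. The trial step $h$ is accepted if the estimate $e(h,y)=\|\Psi_h(y)-\hat\Psi_h(y)\|$ is at most the tolerance $\tau$. Whether or not it is accepted, the next trial is
$$h_{\rm new}=h\min\Bigl\{10,\ \max\bigl\{\tfrac15,\ 0.9\,(\tau/e)^{1/q}\bigr\}\Bigr\}.\tag{2}$$
This is the textbook controller (Hairer et al., 1993, §II.4), with the constants used by SciPy. The pair of Dormand and Prince (1980), abbreviated DP, has $q=5$. The pair of Bogacki and Shampine (1989), abbreviated BS, has $q=3$.

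We address two questions. They are gaps in the classical theory rather than named conjectures, and to our knowledge both have remained open.

**Question 1. Does error control force the solution onto the dominant eigenvector?** Hall (1985) found a state in which the solution lies on that eigenvector and the step lies on the boundary of the stability region. Controller design and stiffness detection rely on this one-mode picture. Its justification is a linearization at Hall's state. This says nothing about general initial data, and for DP the state is not even locally attracting.

**Question 2. What happens when equilibria are not isolated?** For gradient systems with isolated equilibria, suitable error control traps the numerical solution near one of them (Stuart and Humphries, 1995; Higham and Stuart, 1998). Symmetries and overparametrization produce manifolds of equilibria, which these results do not cover.

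| Algorithm | Distance from the minimizers | Motion along the minimizers |
|---|---|---|
| SAM with step $\eta$, radius $\rho$ (Wen et al., 2022) | $\Theta(\eta\rho)$ | decreases $\lambda_1$ |
| BS with tolerance $\tau$ (Theorem 5.3) | $\Theta(\tau)$ | decreases $\lambda_1$ |
| DP with tolerance $\tau$ (Theorem 5.1) | $\Theta(\tau)$ | **increases** $\lambda_1$ |

*Table 1: Biases of three algorithms. Here $\lambda_1$ is the largest Hessian eigenvalue, called sharpness in learning theory and stiffness in numerical analysis.*

Our contributions are as follows.

1. We answer Question 1 for DP on symmetric linear problems. Alignment holds in every dimension, for every tolerance and every first trial step (Theorem 4.1). Hence the standard stiffness estimate converges to the dominant eigenvalue (Corollary 4.2).
2. We answer Question 2. DP first reaches the correct equilibrium and then travels a distance of order one toward stiffer equilibria (Theorem 5.1). This needs a non-degeneracy condition when the manifold has codimension at least two. The drift can cause numerical blow-up in finite time (Corollary 5.2).
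3. For every pair whose Hall state is stable, we compute the drift near that state from the Butcher tableau. For BS it points toward less stiff equilibria (Theorem 5.3).

The idea comes from the analysis of Sharpness-Aware Minimization (SAM) by Wen et al. (2022). There, normalizing the gradient prevents convergence, the remaining oscillation aligns with the top eigenvector, and its second-order effect moves the iterate along the minimizers. Error control is also a normalization, since (2) divides the step by a power of a norm of the current displacement.

## 2 Related Works

**Step-size equilibria.** Hall (1985) derived a $2\times2$ matrix that decides the local stability of his state. Higham and Hall (1990) designed pairs by this criterion, and Gustafsson et al. (1988) introduced PI control to damp step-size oscillations. The criterion still guides method design (Ranocha et al., 2022). For DP with (2), the matrix has spectral radius about $1.02$. Hairer and Wanner (1996, §IV.2) describe this theory and the stiffness estimate studied below; see also Shampine (1991). Higham and Trefethen (1993) explain why eigenvalues can mislead for non-normal Jacobians, which we do not treat.

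**Error control as a dynamical system.** Besides the two papers cited in Question 2, Aves et al. (1997) study spurious fixed points under error control. Lamba (2000) treats attractors, including equilibria with invertible Jacobian for a class of pairs. Higham et al. (2000) add a phase-space test to remove oscillations of size $\tau$ near equilibria.

**Alignment and drift in optimization.** Arora et al. (2022) proved alignment and sharpness reduction for normalized gradient descent, using invariant sets for spectral tails. Wen et al. (2022) did so for SAM, and Bartlett et al. (2023) independently analyzed SAM on quadratics. Recent work treats normalized gradient descent (Josz, 2026) and Polyak-type steps (Caporali et al., 2026). The use of the limit map as a slow variable goes back to Katzenberger (1991) and, in learning theory, to Li et al. (2022).

**Comparison with Wen et al. (2022).** We take from them the nested invariant sets, the two-phase structure, and the expansion of the limit map. Two parts of their argument do not carry over.

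First, their top coordinate increases along a subsequence and converges, whereas the DP amplitude need not converge. We replace monotonicity by an envelope argument. It compares one mode with a power of another, as in proofs of competitive exclusion in ecology (Hofbauer et al., 1987).

Second, the one-step drift of DP changes sign within the range of steps that we must allow. Its direction appears only after a telescoping correction.

## 3 Notations and Assumptions

Norms are Euclidean and the tolerance is absolute. A *run* starts from a point $y_0$ and a first trial step. We write $h_n$ for the step accepted at $y_n$, so that $y_{n+1}=\Psi_{h_n}(y_n)$.

We allow either decision when $e=\tau$. We also allow, without requiring, the common rule that replaces the cap $10$ in (2) by $1$ after a step that needed a rejection. Each rejection multiplies the trial by at most $0.9$, so every step is eventually accepted.

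On $\dot y=-\lambda y$, with $x=h\lambda$, write
$$Y_i=G_i(x)y,\qquad \Psi_h(y)=R(x)y,\qquad \Psi_h(y)-\hat\Psi_h(y)=E(x)y.$$
The *stability limit* $x_*$ is the least positive solution of $|R(x)|=1$. For DP, $3.3<x_*<3.31$ and
$$R(x)=1-x+\frac{x^2}2-\frac{x^3}6+\frac{x^4}{24}-\frac{x^5}{120}+\frac{x^6}{600},\qquad E(x)=x^5Q(x),\qquad Q(x)=\frac{97+39x+5x^2}{120000}.$$
For any pair, define the *drift polynomial*
$$D(x)=R(x)^2-1+2x\sum_i b_iG_i(x)^2.\tag{3}$$

The nonlinear results use the following setting.

**Assumption 3.1.** $L:\mathbb R^d\to\mathbb R$ is smooth, and $\Gamma$ is a smooth submanifold of codimension $M\ge1$ consisting of local minimizers. At each $p\in\Gamma$, the Hessian has rank $M$, and its largest eigenvalue $\lambda_1(p)$ is simple, with unit eigenvector $v_1(p)$.

Let $P_p$ be the orthogonal projection onto the tangent space of $\Gamma$ at $p$. Let $g(p)=P_p\nabla\log\lambda_1(p)$ be the Riemannian gradient of $\log\lambda_1$. Let $\varphi_t$ be the exact flow and $\Phi(y)=\lim_{t\to\infty}\varphi_t(y)$.

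**Lemma 3.2** (Li et al., 2022; Arora et al., 2022; see Wen et al., 2022, §3). On an open neighborhood of $\Gamma$, the map $\Phi$ is defined, takes values in $\Gamma$, and has locally Lipschitz second derivatives. There $\partial\Phi\,\nabla L=0$, and $\partial\Phi(p)=P_p$ for $p\in\Gamma$.

**Asymptotic notation.** Constants in $O(\cdot)$ and $\Theta(\cdot)$ may depend on the problem and on the horizon $T$ below. They never depend on $\tau$ or $n$.

## 4 Implicit Alignment in the Linear Setting

### 4.1 Error Control Provably Selects the Dominant Mode

Let $L(y)=\frac12y^\top Ay$ with $A$ symmetric positive definite. Write $y^{(\lambda)}$ for the component of $y$ in the eigenspace of $\lambda$.

**Theorem 4.1 (Alignment).** Let $y_0\ne0$, and let $\lambda_1$ be the largest eigenvalue with $y_0^{(\lambda_1)}\neq0$. For every $\tau>0$ and every DP run from $y_0$, there is $n_0$ with the following properties.

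1. For each eigenvalue $\lambda<\lambda_1$ and all $n\ge m\ge n_0$,
$$\frac{\|y_n^{(\lambda)}\|}{\|y_n^{(\lambda_1)}\|}\le e^{6-c(n-m)}\frac{\|y_m^{(\lambda)}\|}{\|y_m^{(\lambda_1)}\|},$$
where $c>0$ depends only on $\lambda/\lambda_1$.
2. For all $n\ge n_0$, we have $\tau/30\le\|y_n\|\le2\tau$ and $2.65\le h_n\lambda_1\le4.8$.

In particular, the products $\prod_{k\le n}R(h_k\lambda_1)$ are bounded above and away from zero. In this averaged sense the steps lie exactly on the stability boundary, although they need not converge.

DP codes estimate stiffness from the last two stages, by
$$\varrho_n=\frac{\|\nabla L(y_{n+1})-\nabla L(Y_6)\|}{\|y_{n+1}-Y_6\|}.$$

**Corollary 4.2.** In the setting of Theorem 4.1, $\varrho_n\to\lambda_1$ geometrically.

Both statements are proved in Appendix B.

### 4.2 Analysis Overview for Theorem 4.1

Scale so that $\lambda_1=\tau=1$. A step can amplify a spectral tail only if it exceeds the stability limit of that tail. In that case the acceptance test bounds the result. This gives one invariant set for each tail.

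The main obstacle is that short steps damp the top mode more strongly than the others, so ratios of modes are not monotone. However, whenever $R(x)\le e^6$,
$$R(tx)<R(x)^t\qquad(0<t<1).\tag{4}$$
Thus, over a stretch of such steps in which the top mode returns to its former size, every other mode shrinks.

Inequality (4) fails for very long steps, and these occur while the top mode is tiny. We therefore follow a fictitious top mode with amplitude
$$\beta_{n+1}=\min\{1,R(x_n)\beta_n\}.$$
By (4) and the invariant sets, $\beta_n$ bounds the error estimate of the whole system. If $\beta_n$ becomes small, the controller lengthens the step and $\beta_n$ recovers. We show that $\beta_n\ge e^{-6}$, and this bounds the total advantage that short steps can give to the lower modes.

## 5 Implicit Bias in the Nonlinear Setting

### 5.1 Dormand–Prince Increases Stiffness

The limiting dynamics is the Riemannian gradient ascent
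$$\dot X(s)=g(X(s)),\qquad X(0)=\Phi(y_0).\tag{5}$$

**Theorem 5.1 (Main).** Under Assumption 3.1, every $\bar p\in\Gamma$ has a neighborhood $V$ with the following property. Fix $y_0\in V\setminus\Gamma$, a first trial step at most $1/\lambda_1(\bar p)$, and $T$ such that (5) has a solution on $[0,T]$. There is a constant $C_1$ such that, for all small $\tau$, every DP run has two phases.

- **Phase I.** At some step $n_0$, reached after integration time $O(\log(1/\tau))$, we have $\|y_{n_0}-\Phi(y_0)\|=O(\tau)$.
- **Phase II.** Suppose that
$$|\langle y_n-\Phi(y_n),v_1(\Phi(y_n))\rangle|\ge C_1\tau^2\quad\text{for some }n\in[n_0,n_0+1/\tau].\tag{6}$$
This always holds if $M=1$. Then there are $n_2\le n_0+2/\tau$ and numbers $s_n$, with $s_{n_2}=0$ and $s_{n+1}-s_n=\Theta(\tau^2)$, such that
$$\|y_n-X(s_n)\|=O(\tau)$$
for all $n\ge n_2$ until $s_n$ exceeds $T$.

Condition (6) is the counterpart of the non-degeneracy assumption of Wen et al. Some condition is needed, because a symmetry can keep the top component exactly zero. It asks only that this component be at least an $O(\tau)$ fraction of the displacement at a single step.

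Since $h_n=\Theta(1/\lambda_1)$, the drift makes the solver slow itself down. This can continue without limit.

**Corollary 5.2 (Spurious blow-up).** Let $L(u,v)=\frac12e^uv^2$. Every exact solution converges to an equilibrium. Fix $(u_0,v_0)$ near the origin with $v_0\ne0$, and a first trial step at most $1$. For every sufficiently small $\tau$, every DP run satisfies
$$u_n\to+\infty,\qquad \sum_{n=0}^\infty h_n=\Theta(\tau^{-2})<\infty.$$

### 5.2 Stable Pairs with Positive Weights Decrease Stiffness

Consider any consistent explicit pair with $E(x_*)\ne0$. Hall's state has amplitude $a_*\tau$, where $a_*=0.9^q/|E(x_*)|$. We call the pair *Hall-stable* if
$$\begin{pmatrix}1&x_*R'(x_*)/R(x_*)\\-1/q&1-x_*E'(x_*)/(qE(x_*))\end{pmatrix}\tag{7}$$
has spectral radius less than one.

**Theorem 5.3.** Let Assumption 3.1 hold and let the pair be Hall-stable. Let $X$ solve $\dot X=-\frac14a_*^2D(x_*)\,g(X)$ on $[0,T]$, with $X(0)=p\in\Gamma$. There is $\epsilon>0$ such that the following holds for small $\tau$. Suppose that $\Phi(y_0)=p$, that $\|(y_0-p)/\tau-a_*v_1(p)\|\le\epsilon$, and that the first trial $h$ satisfies $|h\lambda_1(p)-x_*|\le\epsilon$. Then
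$$\|y_n-X(\tau^2n)\|=O(\tau)\qquad(n\le T/\tau^2).$$

If all $b_i\ge0$ and $b_1>0$, then $D(x_*)\ge2x_*b_1>0$, so stiffness decreases. BS has weights $(\frac29,\frac13,\frac49,0)$, with $R=1-x+x^2/2-x^3/6$ and $E=(x^3-x^4)/48$. Here $x_*\approx2.513$, and (7) has trace about $0.45$ and determinant about $0.82$. Hence BS is Hall-stable, and it drifts in the direction opposite to DP.

### 5.3 Analysis Overview for the Drift

Suppose that $y_n-\Phi(y_n)$ is aligned with $v_1$ and has length $a_n\tau$. With $x_n=h_n\lambda_1$, a second-order expansion gives
$$\Phi(y_{n+1})-\Phi(y_n)=-\tfrac14\tau^2a_n^2D(x_n)\,g(\Phi(y_n))+O(\tau^3).\tag{8}$$
For DP, the negative weight $b_5$ makes $D(x_*)\approx-54$. But $D$ is positive near $x=4$, so a single step can move either way.

The quantity $a_n^2(R(x_n)^2-1)\approx a_{n+1}^2-a_n^2$ telescopes. We may therefore subtract any multiple of $R^2-1$ from $D$ without changing the long-time drift. On the step window of Theorem 4.1 we prove $D-20(R^2-1)<0$, which fixes the direction. The proofs are in Appendix C.

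## 6 Conclusion

On symmetric linear problems, error control makes Dormand–Prince a globally convergent power method. On a manifold of minimizers, the resulting oscillation produces a drift whose direction depends on the Butcher tableau. Reducing the tolerance delays this drift but does not remove it.

Our results assume symmetric Jacobians, a Euclidean absolute tolerance, and the controller (2). The global theorem is specific to DP. We have not proved that (6) holds for generic initial data when $M\ge2$. Complex spectra, componentwise tolerances and PI controllers are natural next cases.

## A Proof Setups

The pair is DP unless stated otherwise. We use the polynomial inequalities of Appendix D throughout, and we put $\gamma=0.9^5$.

Each step $n\ge1$ has one of four types.

- **(R)** A trial was rejected at $y_n$.
- **(F)** The first trial was accepted, and $h_n^5=\gamma\tau h_{n-1}^5/e(h_{n-1},y_{n-1})$.
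- **(H)** The first trial was accepted, and $h_n=h_{n-1}$ because of a rejection at $y_{n-1}$.
- **(G)** The first trial was accepted, and $h_n=10h_{n-1}$.

**Lemma A.1.** If step $n$ is not of type (G), there are $k\in\{n-1,n\}$ and a trial $h\le5h_n$ made at $y_k$ such that
$$e(h,y_k)/h^5\ge\gamma\tau/h_n^5.$$
For type (R), including $n=0$, we can take $k=n$. On a linear problem it follows that $e(5h_n,y_k)\ge4.5^5\tau$.

*Proof.* For (R) and (H), take the last rejected trial and use (2). For (F), take $h=h_{n-1}$. On a linear problem, $e(h,y)/h^5$ is nondecreasing in $h$. ∎

**Lemma A.2.** Fix a compact $K\subset\Gamma$ and $\bar h>0$. Let $p=\Phi(y)\in K$, $\delta=y-p$ and $H=\nabla^2L(p)$. For small $\|\delta\|$ and $h\le\bar h$, we have $P_p\delta=O(\|\delta\|^2)$ and
$$\begin{aligned}\Psi_h(y)-p&=R(hH)\delta+O(h\|\delta\|^2),\\ e(h,y)&=\|E(hH)\delta\|+O(h^5\|\delta\|^2),\\ \Phi(\Psi_h(y))-p&=O(h^6\|\delta\|^2).\end{aligned}$$
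For a general pair the same holds without the powers of $h$.

*Proof.* Expanding $\Phi(y)=\Phi(p)$ gives the bound on $P_p\delta$. By the order conditions, the maps
$$(\Psi_h(y)-y)/h,\qquad(\Psi_h(y)-\hat\Psi_h(y))/h^5,\qquad(\Psi_h(y)-\varphi_h(y))/h^6$$
are smooth up to $h=0$. They vanish at $y=p$, and their derivatives there are the corresponding maps of the linearized equation. This proves the first two displayed estimates.

The derivative of the third map is $(R(hH)-e^{-hH})/h^6$, which $P_p$ annihilates. The last estimate follows because $\Phi(\varphi_h(y))=p$, and $\partial\Phi=P_p+O(\|\delta\|)$ on the segment from $\varphi_h(y)$ to $\Psi_h(y)$. ∎

**Normalized variables.** Put
$$p_n=\Phi(y_n),\qquad z_n=(y_n-p_n)/\tau,\qquad x_n=h_n\lambda_1(p_n).$$
Let $\xi_n$ be $\lambda_1(p_n)$ times the first trial at $y_n$. We say that the *state* $(z_n,\xi_n)$ lies in $\mathcal S_B$ if both $\|z_n\|$ and $\xi_n$ lie in $[1/B,B]$.

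A *normalized linear run* has tolerance $1$ and a symmetric matrix $A$ with spectrum in $[\mu,1]$, where $\mu>0$. Thus $z_{n+1}=R(x_nA)z_n$ and $e(x,z)=\|E(xA)z\|$.

**Lemma A.3.** Fix $B$ and $N$, and take a sequence of runs that start in $\mathcal S_B$. Suppose that either

- they are normalized linear runs with a common matrix, or
- they are runs for $L$, with $\tau\to0$ and $p_0$ in a compact subset of $\Gamma$.

Along a subsequence, their first $N$ steps converge to those of a normalized linear run. In the second case its matrix is $\nabla^2L(p)/\lambda_1(p)$, restricted to its range, where $p=\lim p_0$.

*Proof.* Trials grow by a factor of at most $10$ per step, so they are bounded. By induction and Lemma A.2, the $z_n$ are bounded, $p_n=p_0+O(\tau^2)$, and the normalized update and error estimate converge uniformly to the linear ones.

All trials below a fixed positive size are accepted, so the number of rejections is bounded. Pass to a subsequence on which the initial states converge and all discrete decisions agree. Rule (2) is continuous, and the acceptance and rejection inequalities persist weakly. The limit is a run because either decision is allowed at a tie. ∎

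## B Analysis on Linear Problems (Proof of Theorem 4.1)

Consider a normalized linear run that starts in $\mathcal S_B$. In this appendix, "eventually" means after a number of steps bounded in terms of $B$ and $\mu$.

For $r\ge1$ we have $r^5E(s)\le E(rs)\le r^7E(s)$. Since $E$ has nonnegative coefficients, $\log E(e^u)$ is convex in $u$, so $E(rs)/E(s)$ is nondecreasing in $s$. Hence
$$e(x,z)\le\frac{E(x)}{E(x_*)}\,e(x_*,z)\qquad(x\ge x_*).\tag{9}$$

### B.1 Entering the Invariant Set

Let $\Pi_t$ be the spectral projection of $A$ onto $(0,t]$. Define
$$W_t(z)=\|E(x_*A/t)\Pi_tz\|,\qquad w=\tfrac32E(x_*)>1,\qquad \mathbb I=\{z: W_t(z)\le w\text{ for all }t\in(0,1]\}.$$
Thus $W_t$ is the error estimate that a tail would produce at its own stability limit.

**Lemma B.1.** For all $t$ and $n$, $W_t(z_{n+1})\le\max\{W_t(z_n),w\}$.

*Proof.* If $x_nt\le x_*$, no mode of the tail is amplified. Suppose instead that $x_nt>x_*$, and let $\lambda\le t$. We claim that
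$$E(x_*\lambda/t)R(x_n\lambda)\le wE(x_n\lambda).$$
If $x_n\lambda\le x_*$, this follows from $R\le1$ and the monotonicity of $E$. Otherwise it follows from $R\le\frac32E$ and $E(x_*\lambda/t)\le E(x_*)$. Therefore $W_t(z_{n+1})\le w\,e(x_n,z_n)\le w$. ∎

**Lemma B.2.** Eventually $z_n\in\mathbb I$, $x_n\ge2$, and the state lies in $\mathcal S_{B_0}$, where $B_0$ depends only on $\mu$.

*Proof.* Lemma B.1 with $t=1$ bounds $\|z_n\|$. Lemma A.1 then gives $x_n\ge c(B,\mu)>0$ for all $n$.

Suppose that $W_t(z_n)>w$. Acceptance gives $W_t(z_n)\le\max\{1,(x_*/(x_nt))^7\}$, so $x_nt\le x_*w^{-1/7}$. For every mode of the tail, $x_n\lambda$ then lies in a fixed compact subset of $(0,x_*)$. Hence $W_t$ contracts by a fixed factor, uniformly in $t$. With Lemma B.1, this shows that eventually $z_n\in\mathbb I$.

For $z\in\mathbb I$, (9) gives $e(10,z)\le\frac32E(10)<1234<4.5^5$. By Lemma A.1, steps not of type (G) now have $x_n>2$. Steps of type (G) multiply $x_n$ by $10$. So eventually $x_n\ge2$.

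If $x_n\ge4/\mu$, then $\|z_{n+1}\|\ge3\|z_n\|$. If $x_n<4/\mu$, at most $\log_5(2/\mu)$ consecutive steps ending at $n$ have type (G). Lemma A.1 then gives an index $k\le n$, with $n-k$ bounded in terms of $\mu$, such that $E(20/\mu)\|z_k\|\ge4.5^5$. Since $R\ge1/6$, in both cases
$$\|z_{n+1}\|\ge\min\{3\|z_n\|,c(\mu)\}.$$
Thus eventually $c(\mu)\le\|z_n\|\le w/E(x_*\mu)$. Acceptance now bounds $x_n$ from above, and $0.9x_n\le\xi_{n+1}\le10x_n$. ∎

### B.2 Alignment to the Dominant Eigenvector

Let $n_1$ be a time from which Lemma B.2 holds. Put $\beta_{n_1}=1$ and $\beta_{n+1}=\min\{1,R(x_n)\beta_n\}$.

**Lemma B.3.** For all $n\ge n_1$, we have $\beta_n\ge e^{-6}$ and $\beta_n^{-A}z_n\in\mathbb I$.

*Proof.* We first note a consequence of the two claims at an index $k$. Let $F(t)=\|E(x_*A)\Pi_t\beta_k^{-A}z_k\|^2$. Since $E(x_*\lambda)\le t^5E(x_*\lambda/t)$, we have $F(t)\le w^2t^{10}$. The function $t\mapsto\beta_k^{2t}$ is nonincreasing, so integration by parts gives
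$$e(x_*,z_k)^2=\int_{(0,1]}\beta_k^{2t}\,dF(t)\le w^2\int_0^1 10t^9\beta_k^{2t}\,dt\le w^2\beta_k^2\int_0^\infty10t^9e^{12(1-t)}\,dt.$$
The last integral is $10!\,e^{12}/12^{10}<3.09^2$. Hence
$$e(x_*,z_k)\le3.09\,w\beta_k.\tag{10}$$

Now assume both claims up to index $n$.

*Membership.* If $\beta_{n+1}=1$, use Lemma B.1. Otherwise $\beta_{n+1}=R(x_n)\beta_n$ and $R(x_n)<e^6$. By (4), no eigencoordinate of $\beta_{n+1}^{-A}z_{n+1}$ exceeds that of $\beta_n^{-A}z_n$ in absolute value. So it lies in $\mathbb I$.

*Lower bound.* If $n=n_1$, then $\beta_{n+1}\ge1/6$. If $x_n\ge x_*$, then $\beta_{n+1}\ge\beta_n$. In the remaining case the step is not of type (G). Lemma A.1, (9) and (10) give, for some $k\in\{n-1,n\}$,
$$4.5^5\le e(5x_n,z_k)\le\Bigl(\frac{x_n}{x_*}\Bigr)^5e(5x_*,z_k)\le(5x_n)^5\,Q(5x_*)\cdot\tfrac32\cdot3.09\,\beta_k.$$
As $Q(5x_*)<0.0176$, this yields $x_n^5\beta_k\ge7.2$. Using $\beta_n\ge\beta_k/6$ and $R(x)\ge x^5/450$, we obtain
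$$\beta_{n+1}=R(x_n)\beta_n\ge\frac{7.2}{6\cdot450}=\frac1{375}>e^{-6}.\qquad∎$$

**Lemma B.4.** For each compact $J\subset(0,1)$ there is $c_J>0$ such that
$$\prod_{k=m}^{n-1}\frac{R(tx_k)}{R(x_k)}\le e^{6-c_J(n-m)}\qquad(t\in J,\ n\ge m\ge n_1).$$

*Proof.* By Lemma B.3, $\log(\beta_{k+1}/\beta_k)\le\min\{\log R(x_k),6\}$. Lemma D.2 therefore gives
$$\log\frac{R(tx_k)}{R(x_k)}\le-c_J-(1-t)\log\frac{\beta_{k+1}}{\beta_k}.$$
Sum over $k$ and use $\beta_m/\beta_n\le e^6$. ∎

### B.3 The Step Window

**Lemma B.5.** If $A=1$ and $a_n=|z_n|$, then eventually $1/30<a_n\le3/2$ and $2.65<x_n<4.8$.

*Proof.* Every assertion below is meant eventually. Lemma B.2 gives $a_n\le3/2$ and $x_n\ge2$. Rule (2) gives
$$\xi_n^5\le\frac{\gamma}{Q(x_{n-1})a_{n-1}},\qquad\text{that is,}\qquad \xi_n^5a_n\le\gamma\,\frac{R(x_{n-1})}{Q(x_{n-1})}.\tag{11}$$
For type (F), equality holds and $x_n=\xi_n$. For type (R), Lemma A.1 gives
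$$x_n^5a_n\ge\gamma/Q(\xi_n).\tag{12}$$

*Rough bounds.* If $x_n\ge4$, then $a_{n+1}\ge3a_n$. If $x_n<4$, Lemma A.1 gives $x_n^5a_k\ge\gamma/Q(20)$, so
$$a_{n+1}\ge\frac{\gamma}{6\cdot450\,Q(20)}>\frac1{110}.$$
Hence $a_n\ge1/110$. Acceptance gives $x_n<8$, which excludes type (G). Also, (11) gives $\xi_n<8.4$.

*Upper bound.* We distinguish the type of step $n$.

- For (R), (12) gives $a_{n+1}\ge\gamma/(450\,Q(8.4))>0.2$.
- For (F), note that $R\ge\max\{1/6,x^5/450\}$ implies $R/Q\ge1/(6Q(2.4))$ everywhere. Then (11) gives $a_{n+1}\ge\gamma/(2700\,Q(2.4))>0.119$.
- For (H), the previous step has type (R). So $a_n>0.2$ and $a_{n+1}>1/30$.

In the first two cases $x_{n+1}<4.8$, because $0.119\,E(4.8)>1$. In the third case, (11) gives $x_{n+1}^5\le\gamma/(0.2\,Q(2))<4.8^5$.

*Lower bound.* We show that $x_n^5\ge\gamma/(\frac32Q(4.32))$, which exceeds $131>2.65^5$.

For (F), this follows from (11) if $x_{n-1}\le4.32$, and from $x_n\ge0.9x_{n-1}$ otherwise.

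For (R), note that $R/Q\le\frac32\cdot4.8^5$ on $[0,4.8]$. Indeed, $R/Q\le1/Q(0)$ on $[0,3]$ and $R\le\frac32E$ beyond. By (11), $\xi_n\le4.32\,r^{1/5}$, where $r=3/(2a_n)\ge1$. Since $Q$ has degree two, $Q(\xi_n)\le rQ(4.32)$. Now apply (12).

Type (H) repeats a step of type (R). ∎

### B.4 Proofs of Theorem 4.1 and Corollary 4.2

Discard the eigenspaces above $\lambda_1$, which are never excited, and normalize. Part 1 of the theorem is Lemma B.4 with $J=\{\lambda/\lambda_1\}$.

For part 2, let $N$ be the time in Lemma B.5 for runs that start in $\mathcal S_{B_0}$. Suppose that the bounds fail at arbitrarily large $n$, and restart the run at $n-N$. By Lemma A.3 and part 1, a subsequence of these runs converges to a run along one dominant eigenvector. That run contradicts Lemma B.5 at step $N$.

For the corollary, $y_{n+1}-Y_6=(R-G_6)(h_nA)y_n$. The nonzero coefficients of $R-G_6$ are positive (see Appendix D), so this polynomial is positive and increasing on $(0,\infty)$. Applying it can only reduce the ratios in part 1. Hence $\varrho_n\to\lambda_1$ geometrically. ∎

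## C Analysis Near a Manifold of Minimizers (Proofs for Section 5)

### C.1 Phase I

Put $\delta_n=y_n-p_n$, and apply Lemma A.2 near $\bar p$ with $\bar h=20/\lambda_1(\bar p)$. If $V$ is small, then for every trial $h\le\bar h$,
$$ch^5\|\delta_n\|\le e(h,y_n)\le Ch^5\|\delta_n\|.\tag{13}$$
Fix a large constant $B_1$. While $\|\delta_n\|>B_1\tau$, acceptance and (13) force $x_n\le1$. In particular the next trial is below $\bar h$.

Since $1/6\le R(x)\le1-x/2$ on $[0,1]$, Lemma A.2 gives
$$\tfrac17\|\delta_n\|\le\|\delta_{n+1}\|\le(1-c'h_n)\|\delta_n\|.$$
Together with (13), it also gives
$$\|p_{n+1}-p_n\|=O(h_n^6\|\delta_n\|^2)=O(\tau)\bigl(\|\delta_n\|-\|\delta_{n+1}\|\bigr).$$
Thus $p_n=p_0+O(\tau)$, and the estimates remain valid by induction.

For small $\tau$ the very first trial is rejected. Lemma A.1 and (13) give $h_n^5\|\delta_n\|\ge c''\tau$ for steps not of type (G), and steps of type (G) increase this quantity. So the steps are bounded below, and there is a first $n_0$ with $\|\delta_{n_0}\|\le B_1\tau$.

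These bounds show that the elapsed time is $O(\log(1/\tau))$. They also show that the state at $n_0$ lies in $\mathcal S_B$, for some $B$ independent of $\tau$. In particular (6) holds when $M=1$.

### C.2 Alignment in Phase II

Let $K\subset\Gamma$ be a compact neighborhood of $X([0,T])$. All statements in this subsection hold as long as $p_n\in K$. Choose a nonempty compact $J\subset(0,1)$ that contains the ratios $\lambda_i/\lambda_1$, $2\le i\le M$, on $K$. Put $\mu=\min J$.

**Lemma C.1.** For every $B\ge2B_0$ there are $N$ and $B'$ such that the following holds for small $\tau$. If the state at $n$ lies in $\mathcal S_B$, then so does the state at $n+N$, the intermediate states lie in $\mathcal S_{B'}$, and
$$\sup_{t\in J}\prod_{k=n}^{n+N-1}\frac{R(tx_k)}{R(x_k)}\le\frac14.$$

*Proof.* Each factor is at most $6$, because $R$ is convex, $R(0)=1$ and $R\ge1/6$. By Lemmas B.2 and B.4, we can choose $N$ so that every normalized linear run from $\mathcal S_B$ lies in $\mathcal S_{B_0}$ at step $N$ and has product at most $1/8$. Its intermediate states lie in some fixed $\mathcal S_{B'/2}$. A sequence of counterexamples with $\tau\to0$ would contradict Lemma A.3. ∎

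Consequently, all states after $n_0$ lie in one set $\mathcal S_B$, where we enlarge $B$ and choose $N$ accordingly. By Lemma A.2, $p_{n+1}-p_n=O(\tau^2)$.

Let $a_n=|\langle z_n,v_1(p_n)\rangle|$, and let $r_n$ be the norm of the part of $z_n$ orthogonal to $v_1(p_n)$.

**Lemma C.2.** If (6) holds with $C_1$ large enough, there is $n_2\le n_0+2/\tau$ such that, for $n\ge n_2$,
$$r_n=O(\tau),\qquad \tfrac1{30}\le a_n\le2,\qquad 2.65\le x_n\le4.8.$$

*Proof.* Freeze the Hessian over a block of $N$ steps, and put $\Lambda=\prod R(x_k)\ge6^{-N}$. The tangential part of $z_n$ is $O(\tau)$. Lemmas A.2 and C.1 therefore give
$$a_{n+N}\ge\Lambda(a_n-C\tau),\qquad r_{n+N}\le\Lambda(r_n/4+C\tau).$$

Let $\omega_n=r_n/a_n$. Since $\|z_n\|\ge1/B$, we have $1/a_n\le B(1+\omega_n)$. For small $\tau$, it follows that
$$CB\tau(1+\omega_n)\le\tfrac1{10}\quad\Longrightarrow\quad\omega_{n+N}\le\tfrac12\omega_n+2CB\tau.$$
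The hypothesis holds at the step given by (6) if $C_1\ge20CB^2$, and it passes from each block to the next. After $O(\log(1/\tau))$ blocks we have $r_n=O(\tau)$ at the ends of blocks, and hence at every step.

From then on, every limit run in Lemma A.3 lies along one dominant eigenvector. Lemma B.5 gives the other two bounds after a bounded number of further steps, as in Appendix B.4. ∎

### C.3 Tracking the Riemannian Gradient Flow

**Lemma C.3.** For any explicit pair, (8) holds whenever $a_n$ and $x_n$ are bounded and $r_n=O(\tau)$.

*Proof.* Write $p=p_n$, $v=v_1(p)$ and $\lambda=\lambda_1(p)$, and choose the sign of $v$ so that $y_n-p=\tau a_nv+O(\tau^2)$. Differentiating the simple eigenvalue gives
$$P_p\,\partial^2(\nabla L)(p)[v,v]=\lambda g(p).$$
The coefficient of $\epsilon^2$ in $\partial\Phi(p+\epsilon v)\nabla L(p+\epsilon v)=0$ then gives
$$\partial^2\Phi(p)[v,v]=-\tfrac12g(p).$$

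The stages satisfy $Y_i-p=\tau a_nG_i(x_n)v+O(\tau^2)$, and the same holds for $y_{n+1}$ with $R$ in place of $G_i$. Since $P_p\nabla^2L(p)=0$, (1) yields
$$P_p(y_{n+1}-y_n)=-\tfrac12\tau^2a_n^2x_n\sum_ib_iG_i(x_n)^2\,g(p)+O(\tau^3).$$
Expanding $\Phi$ at $p$,
$$p_{n+1}-p_n=P_p(y_{n+1}-y_n)+\tfrac12\tau^2a_n^2\bigl(R(x_n)^2-1\bigr)\partial^2\Phi(p)[v,v]+O(\tau^3).$$
Substitution and (3) give (8). ∎

**Proof of Theorem 5.1.** Phase I was proved in Appendix C.1. Between $n_0$ and $n_2$, the point $p_n$ moves by $O(\tau)$.

Let $\widetilde D=20(R^2-1)-D$, which is positive on $[2.65,4.8]$ by Lemma D.3. For $n\ge n_2$, define
$$\tilde p_n=p_n+5\tau^2a_n^2g(p_n),\qquad s_{n+1}-s_n=\tfrac14\tau^2a_n^2\widetilde D(x_n).$$
Lemma C.2 gives $s_{n+1}-s_n=\Theta(\tau^2)$.

Extend $g$ off $\Gamma$ as $g\circ\Phi$, which is locally Lipschitz. By (8) and $a_{n+1}^2=R(x_n)^2a_n^2+O(\tau)$,
$$\tilde p_{n+1}=\tilde p_n+(s_{n+1}-s_n)\bigl(g(\tilde p_n)+O(\tau)\bigr).\tag{14}$$
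This is a perturbed Euler scheme for (5). The discrete Gronwall inequality gives $\|\tilde p_n-X(s_n)\|=O(\tau)$ until $s_n$ exceeds $T$ or $p_n$ leaves $K$. For small $\tau$, this bound prevents $p_n$ from leaving $K$ first. Finally, $\|y_n-\tilde p_n\|=O(\tau)$. ∎

### C.4 Proofs of Corollary 5.2 and Theorem 5.3

**Proof of Corollary 5.2.** The exact flow conserves $u-v^2/4$ and satisfies $\dot v=-e^uv$. Hence $u$ is bounded below and every solution converges. Here $\Gamma=\{v=0\}$, $M=1$, $\lambda_1=e^u$ and $g=(1,0)$.

Translating $u$ by $c$ multiplies the vector field by $e^c$. It therefore maps runs to runs, once all trial steps are multiplied by $e^{-c}$. So Lemmas C.1–C.3 hold with the same constants at every point of $\Gamma$, and (14) holds for all $n\ge n_2$.

It follows that $u_n=u_{n_2}+\Theta(\tau^2)(n-n_2)+O(\tau)$ and $h_n=\Theta(e^{-u_n})$. These steps sum to $\Theta(\tau^{-2})$. The earlier steps contribute $O(1/\tau)$. ∎

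**Proof of Theorem 5.3.** Near Hall's state, $e/\tau$ is close to $0.9^q<1$. No trial is rejected and no limiter in (2) is active. Since $|R|<1$ on $(0,x_*)$, Lemma A.2 gives $r_{n+1}\le\kappa r_n+O(\tau)$ for some $\kappa<1$. It also gives
$$\begin{aligned}\log a_{n+1}&=\log a_n+\log|R(x_n)|+O(\tau),\\ \log x_{n+1}&=\log(0.9x_n)-\tfrac1q\log\bigl(a_n|E(x_n)|\bigr)+O(r_n+\tau).\end{aligned}$$

Without the error terms, this map fixes $(\log a_*,\log x_*)$ and has derivative (7) there. It is therefore a local contraction in a suitable norm. For small $\epsilon$ and $\tau$, the state stays in the contracting neighborhood. After $O(\log(1/\tau))$ steps,
$$r_n+|a_n-a_*|+|x_n-x_*|=O(\tau).$$
During those steps $p_n$ moves by $O(\tau^2\log(1/\tau))$. Afterwards, (8) is an Euler step of length $\tau^2$ for the stated equation, with error $O(\tau^3)$. Gronwall's inequality finishes the proof as above. ∎

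## D Technical Lemmas

The nonzero DP weights are
$$(b_1,b_3,b_4,b_5,b_6)=\bigl(\tfrac{35}{384},\tfrac{500}{1113},\tfrac{125}{192},-\tfrac{2187}{6784},\tfrac{11}{84}\bigr).$$
The tableau gives $G_1=1$ and
$$\begin{aligned}G_3&=1-\tfrac3{10}x+\tfrac9{200}x^2,\\ G_4&=1-\tfrac45x+\tfrac8{25}x^2-\tfrac4{25}x^3,\\ G_5&=1-\tfrac89x+\tfrac{32}{81}x^2-\tfrac{424}{1215}x^3-\tfrac{848}{18225}x^4,\\ G_6&=1-x+\tfrac12x^2-\tfrac{21}{55}x^3-\tfrac{14}{275}x^4-\tfrac7{550}x^5.\end{aligned}$$

**Lemma D.1.** On $[0,\infty)$, $R$ is convex and $R(x)\ge\max\{1/6,x^5/450\}$. It is increasing on $[2.5,\infty)$, with $R(3.3)<1<R(3.31)$ and $R(4)>3$. For $x\ge3$, $R(x)<\frac32E(x)$.

*Proof.* $R''$ is at least the degree-four Taylor polynomial of $e^{-x}$, which is positive. We have $R(2)=13/75$, $R'(2)=-1/75$ and $R'(2.5)>0$. The tangent at $2$ gives $R\ge1/6$ on $[0,2.5]$, and $R$ increases afterwards. The three stated values are direct evaluations.

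For $x\le2.37$ we have $x^5/450<1/6$. With $x=3+u$,
$$1800\bigl(R-\tfrac{x^5}{450}\bigr)=u^4(3u^2+35u+195)+u^2(510u+765)+279u+45.$$
For $u\ge-0.63$, this is at least $443u^2+279u+45>0$. Finally,
$$240000\bigl(\tfrac32E-R\bigr)=15u^7+32u^6+32u^5+335u^4+15895u^3+51270u^2+111786u+53211,$$
which is positive for $u\ge0$. ∎

**Lemma D.2.** Let $\phi=\log R$. For $x>0$ and $0<t<1$,
$$\phi(x)-\phi(tx)-(1-t)\min\{\phi(x),6\}>0.$$
In particular (4) holds. For each compact $J\subset(0,1)$, the left side has a positive infimum $c_J$ over $t\in J$ and $x\ge2$.

*Proof.* We first show that $x\phi'(x)>\min\{\phi(x),6\}$, by considering three ranges.

- On the initial interval where $R$ decreases, $\phi'=-1+(x^5+x^6)/(600R)$ is strictly increasing. Since $\phi(0)=0$, we get $x\phi'>\phi$.
- From the minimum of $R$ up to $3.3$, we have $x\phi'\ge0>\phi$.
- For $x\ge3.3$ we have $x\phi'>6$. Indeed,
$$xR'-6R=-6+5x-2x^2+\tfrac12x^3-\tfrac1{12}x^4+\tfrac1{120}x^5.$$
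At $3.3$, this polynomial and its five derivatives are approximately $0.067$, $1.10$, $1.00$, $1.85$, $1.3$ and $1$, all positive.

Define $\bar x$ by $\phi(\bar x)=6$. Then $\phi(x)/x$ is strictly increasing on $(0,\bar x]$, which proves the lemma for $x\le\bar x$. If $tx\ge\bar x$, then $\phi(x)-\phi(tx)>6\log(1/t)>6(1-t)$. If $tx<\bar x<x$, splitting at $\bar x$ gives
$$\phi(x)-\phi(tx)>6(1-\bar x/x)+6(1-tx/\bar x)\ge6(1-t).$$

As $x\to\infty$, the left side in the lemma tends to $6\log(1/t)-6(1-t)>0$, uniformly for $t\in J$. Compactness gives $c_J>0$. ∎

**Lemma D.3.** $D(x)<20(R(x)^2-1)$ for $2.65\le x\le4.8$.

*Proof.* Expanding (3) gives $D=x^6D_6$. With coefficients rounded to three decimals,
$$10^6D_6=555.556-15521.886x-7909.231x^2+578.358x^3+547.727x^4+14.646x^5+2.778x^6.$$
On our interval, rounding changes $D_6$ by less than $10^{-5}$, which is within all the margins below. Also, $D_6$ is convex there.

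*The range $[2.65,3.8]$.* At $x=2.65,\ 2.8,\ 3.31,\ 3.8$, the values of $D_6$ are below $-0.055,\ -0.054,\ -0.041,\ -0.006$, respectively. The function $20(R^2-1)/x^6$ is increasing on $[2.65,x_*]$. It exceeds $-0.053$ at $2.65$, exceeds $-0.036$ at $2.8$, and is nonnegative beyond $x_*$. By convexity of $D_6$, the claim holds on each of $[2.65,2.8]$, $[2.8,x_*]$ and $[x_*,3.8]$.

*The range $[3.8,4.8]$.* Put $f_1=10^6D/x^{12}$ and $f_2=2\cdot10^7(R^2-1)/x^{12}$. The function $f_2$ is increasing because $xR'>6R$. The function $f_1$ is increasing because termwise bounds give
$$10^6\,\frac{xD_6'-6D_6}{x^2}\ge-240+16100+31600-8400-25300-1700>0.$$
Direct evaluation gives
$$f_1(4.3)<9.5<10.2<f_2(3.8),$$
$$f_1(4.6)<12.7<13.1<f_2(4.3),$$
$$f_1(4.8)<13.9<14.1<f_2(4.6).$$
Hence $f_1<f_2$ on each of $[3.8,4.3]$, $[4.3,4.6]$ and $[4.6,4.8]$. ∎
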